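# On the Decidable Nesting Classes of First-Order Separation Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separation Logic has no prenex normal form, so its decision problem depends on where quantifiers stand relative to the separating connectives. We classify its *nesting classes*: the fragments defined by the order and polarity of the operators leading to each separating connective that has a quantifier in its scope. With one record field, satisfiability is decidable exactly when the class allows no quantifier under a positive magic wand, and none under a negative wand that lies below a universal quantifier or a negative separating conjunction. The answer is the same for finite and infinite universes. With more fields every nesting class is undecidable, by a theorem of Echenim, Iosif and Peltier.

Decidability follows from an elimination theorem. Over finite universes, a formula built from monadic second-order (MSO) assertions by conjunction, disjunction, existential quantification, separating conjunction and septraction translates into MSO with existentially quantified cardinality constraints. This holds for one field, and for any number of fields if heaps are restricted to at most one undirected cycle per component, which covers trees and doubly-linked lists. In contrast, a single wand between first-order assertions already causes undecidability with one field.

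## 1 Introduction

Separation Logic [14, 21] describes heaps, which are finite partial maps from locations to records of k locations. The separating conjunction φ ∗ ψ splits a heap, and the magic wand φ −∗ ψ quantifies over its extensions. The dual of the wand, the *septraction* φ ⊸ ψ, says that adding some heap satisfying φ yields a heap satisfying ψ. With first-order quantifiers the resulting logic SLᵏ is undecidable, even for k = 1 [1]. Automated verification therefore needs to know which combinations of these operators are safe.

Echenim, Iosif and Peltier [10] studied formulae whose quantifiers all stand in front. They eliminated the separating connectives from quantifier-free formulae in favour of a few *test formulae*, over finite as well as infinite universes. They proved that the prefix ∃\*∀\* is undecidable for k ≥ 2, and recovered decidability by restricting wands of positive polarity. Later they showed that all prenex formulae are decidable for k = 1 [11].

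The wands that arise in verification are usually not of this kind. Two standard proof obligations are

> (P ⊸ S) ∗ Q ⊨ S  and  R ⊨ P ∗ (Q −∗ R′).

The first says that S is *stable* under an action that replaces a P-part of the heap by a Q-part [23]. The second, a *ramification* [13], says that a procedure with precondition P and postcondition Q leads from R to R′. When the assertions describe lists or trees, they contain quantifiers or reachability predicates, and the wand ranges over extensions of unbounded size. We determine where such wands may occur.

**Our contributions.** Call an occurrence of ∗ or −∗ *quantified* if one of its arguments contains a quantifier. A nesting class restricts the sequences of operators, with their polarities, that lead to quantified occurrences (Definition 5).

1. We classify all nesting classes, for finite and infinite universes (Theorem 4). For k = 1 there is a largest decidable one. Its quantified wands are septractions, and the operators above them are Boolean connectives, existential quantifiers, positive separating conjunctions and other septractions. It contains all prenex formulae and all wand-free formulae.
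2. We eliminate such septractions even when the basic assertions are arbitrary MSO formulae (Theorems 2 and 3). For k ≥ 2 we require the heaps involved to have at most one undirected cycle per component. For k = 1 this decides stability, nested ramifications with precise preconditions, and the logic of [22], for which a semi-decision procedure was given there.
3. Each minimal class outside the largest decidable one is undecidable (Lemma 6). In particular, satisfiability of C ∧ (A −∗ B) is undecidable for k = 1, where B and C are first-order and A just says that the heap is injective.

Test formulae cannot serve as the target of the elimination, and neither can MSO, because a septraction can compare two unbounded cardinalities. Nor can one guess all extensions at once and appeal to bounded tree-width, since several extensions of one heap can together form a grid. We show instead that whether a heap has a suitable extension depends only on finitely many counts, taken in an annotated copy of the heap.

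**Related Work.** Brochenin, Demri and Lozes [1] proved that SL¹ is as expressive as weak second-order logic. They also showed that it is decidable without wands, or with wands whose extensions have bounded size. Undecidability persists with two variables [7], and for quantifier-free formulae with list segments [9]. These reductions use nested wands. Our lower bounds borrow from [1] the ideas of storing numbers as numbers of predecessors and of comparing them with a wand.

Other decidable fragments with wands have no quantifiers [4], have one quantified variable [8], or restrict quantification and reachability [17]. Septraction is eliminated from symbolic heaps with lists in [3]. Strong-separation logic [20] obtains decidability by changing the semantics. Guarded separation logic [18] allows inductive predicates but guards its wands and septractions, and is undecidable without the guards. To our knowledge, unguarded septraction between arbitrary first-order assertions has not been shown decidable before.

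Our target formulae are those studied on words and trees by Klaedtke and Rueß [15], and we decide them by Courcelle's semi-linearity theorem [5, 6]. The exchange argument of §4.1 is in the spirit of the connectivity arguments used to describe Parikh images [12].

## 2 Preliminaries

### 2.1 Separation Logic

For k ≥ 1, the formulae of SLᵏ are

> φ ::= ⊥ | ⊤ | emp | x ≈ y | x ↦ (y₁,…,y_k) | φ ∧ φ | ¬φ | φ ∗ φ | φ −∗ φ | ∃x. φ.

We use ∨, → and ∀ as abbreviations, and write φ ⊸ ψ for ¬(φ −∗ ¬ψ).

A *structure* (U, s, h) has a nonempty countable universe U, a store s interpreting the free variables, and a finite partial map h from U to Uᵏ. It is *finite* if U is finite. The atom emp says that h is empty, and x ↦ ȳ says that h is the single cell s(x) ↦ s(ȳ). Further:

- φ ∗ ψ holds if h is a union h₁ ⊎ h₂ of heaps with disjoint domains that satisfy φ and ψ respectively;
- φ −∗ ψ holds if h ⊎ h′ satisfies ψ whenever h′ is disjoint from h and satisfies φ.

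Both clauses keep U and s fixed. The *finite* and *infinite satisfiability problems* ask for a model of the respective kind.

The *test formulae* of [10] are x ≈ y, x ↪ ȳ (meaning h(s(x)) = s(ȳ)), alloc(x) (meaning s(x) ∈ dom h), and the constraints |h| ≥ n, |U| ≥ n and |h| ≥ |U| − n. Each abbreviates a quantifier-free formula. A *first-order assertion* is built from test formulae by Boolean connectives and quantifiers.

**Theorem 1 ([10]).**

(a) *From a quantifier-free SLᵏ formula one can compute two Boolean combinations of test formulae, equivalent to it on finite and on infinite structures respectively.*

(b) *For k ≥ 2, finite and infinite satisfiability are undecidable for prenex SLᵏ sentences with prefix ∃\*∀\*.*

### 2.2 Monadic Second-Order Logic

MSO formulae over structures have the atoms x ≈ y, x ↪ ȳ and x ∈ X, and quantify over locations and sets of locations. Every test formula is expressible in MSO. Let μ[Z] be μ with each atom x ↪ ȳ replaced by x ∈ Z ∧ x ↪ ȳ. It evaluates μ on the restriction of the heap to Z, so

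> μ ∗ ν ≡ ∃Z. μ[Z] ∧ ν[U∖Z].  (1)

In this paper a *graph* is a finite set V with a partial function f from V to V and a fixed finite list of subsets of V, called *labels*. Some vertices may be named by constants. MSO sees f as an edge relation. A *root* is a vertex where f is undefined, so a connected graph has at most one root. A *forest* is a possibly empty graph without cycles.

The *q-type* of a relational structure is the set of MSO sentences of quantifier rank at most q that it satisfies. We use three standard facts.

**(F1) Types** [6, 16]. Over a finite signature there are finitely many q-types. One can compute a finite list of mutually exclusive sentences whose satisfiable members define exactly these types.

**(F2) Composition** [6, 16]. The q-type of a disjoint union is determined by the q-types of its parts. Equality of q-types is also preserved by quantifier-free redefinitions of relations, and by renaming or forgetting constants. Moreover, a sentence about a disjoint union of two structures can be effectively rewritten as a Boolean combination of sentences about the parts.

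**(F3) Semi-linearity** [5], [6, Ch. 7]. Given an MSO formula μ(X₁,…,X_r), one can compute a Presburger formula defining the set of all (|A₁|,…,|A_r|) such that μ(A₁,…,A_r) holds in some graph. The cited theorem applies because our graphs form an MSO-definable class of tree-width at most 2.

## 3 Counting Formulae for SLᵏ

The following formulae take over the role of test formulae.

**Definition 1.** A *counting formula* has the form

> ∃X₁…∃X_r. μ ∧ π(|X₁|,…,|X_r|),

where μ is an MSO formula and π is a Presburger formula. It is interpreted over finite structures or over graphs.

**Proposition 1.** *On finite structures, counting formulae are effectively closed under ∧, ∨, ∃x and ∗.*

*Proof.* Take ∃X̄. μ ∧ π and ∃Ȳ. ν ∧ ρ with X̄ and Ȳ disjoint. Conjunction is immediate, and ∃x can be moved into μ. For ∗, combine μ and ν by (1) and conjoin π and ρ. For ∨, quantify one more set Z. Use the MSO part (Z = ∅ ∧ μ) ∨ (Z ≠ ∅ ∧ ν) and the Presburger part (|Z| = 0 ∧ π) ∨ (|Z| > 0 ∧ ρ). □

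### 3.1 From Heaps to Graphs

For k = 1 a finite structure is already a graph, with a singleton label for each free variable. For k ≥ 2 we consider heaps that can be coded by graphs.

**Definition 2.** Let z̄ be a tuple of variables, for instance a name for nil. The *shape* of h is the simple undirected graph on U∖s(z̄) that joins two distinct locations if one occurs in the record stored at the other. An *orientation* of h directs each edge of the shape so that no location has two outgoing edges. We view it as a partial function. The assertion sparse(z̄) says that an orientation exists.

Equivalently, each component of the shape has at most one cycle. This holds for trees, with or without parent pointers, and for doubly-linked lists. **For k = 1 it always holds:** direct each edge from u to h(u), choosing one direction on cycles of length two.

An orientation f is determined by the 2k sets {u | f(u) = h(u)ᵢ} and {u | f(h(u)ᵢ) = u}. Hence MSO can quantify over orientations, and sparse(z̄) is expressible in MSO.

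The *code* of a finite structure with orientation f is the graph (U, f) with the following labels. There is a label {s(x)} for each free variable x. For each field i and each z in z̄ there are five more, consisting of the vertices v that satisfy, respectively,

> h(v)ᵢ = v, h(v)ᵢ = s(z), h(s(z))ᵢ = v, h(v)ᵢ = f(v), h(f(v))ᵢ = v.

An equation with an undefined side counts as false.

If h(u)ᵢ = v, then u = v, or v or u belongs to s(z̄), or v = f(u), or u = f(v). In each case a label at u or v records the equation. The disjunction of these cases is a first-order formula δᵢ(u,v), positive in the edge relation, that defines h(u)ᵢ = v in the code.

Being a code is itself a first-order property. One says that V is nonempty, that the variable labels are singletons, that the δᵢ define a heap oriented by f, and that the other labels are as prescribed.

**Lemma 1.** *For a counting formula χ, the set of pairs (|h|, |U|) taken over the finite models of χ ∧ sparse(z̄) is effectively Presburger-definable.*

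*Proof.* Translate the MSO part of χ to codes using the δᵢ. Add two set variables, required to equal dom h and U. Apply (F3), conjoin the Presburger part, and project. □

## 4 From Septraction to Counting Formulae

The models of a septraction are obtained by deleting cells from other heaps. We first study deletion in graphs.

### 4.1 Cutting Edges

Let D be one of the labels, and consider graphs G with D ⊆ dom f. Write G⁻ for the graph obtained by deleting the edges that leave vertices of D. All vertices and labels, including D, are kept.

**Lemma 2.** *From an MSO sentence defining a class 𝒦 of such graphs, one can compute a counting formula defining 𝒦⁻ = {G⁻ | G ∈ 𝒦}.*

The proof occupies this subsection. Let q be the quantifier rank of the sentence. "Type" will mean q-type.

The connected components of G⁻ are the *pieces* of G. A piece P contains at most one vertex of D. If there is one, it is the root of P and we denote it by d_P. We call P

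- *closed* if it contains no vertex of D;
- *cyclic* if d_P lies on a cycle of G, and then f(d_P) is called an *entry*;
- *hanging* otherwise, and then f(d_P) is called the *anchor* of P.

The *bundle* B_v of a vertex v is the subgraph of G induced by the vertices that reach, in zero or more steps, the root of a hanging piece anchored at v. It is a forest.

We give the roots of a forest an extra label. To *attach* the forest at a vertex v, take a disjoint union, add an edge from each labelled root to v, and erase the extra label. The *hull* of a piece P is P with B_v attached at every v ∈ P. In the hull, d_P and the entry lying in P are named by constants, when they exist.

**Proposition 2.**

1. *Each cyclic piece contains exactly one entry, and other pieces contain none. Sending a cyclic piece P to the piece P⁺ that contains f(d_P) permutes the cyclic pieces.*
2. *B_v is the disjoint union of the hulls of the hanging pieces anchored at v.*
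3. *G is the disjoint union of the hulls of its non-hanging pieces, together with an edge from d_P to the entry of P⁺ for each cyclic P.*

*Proof.* The deletion cuts each cycle that meets D into paths, each running from an entry to a vertex of D. These paths lie in distinct pieces, and they account for all entries and all cyclic pieces. This proves (1).

Now follow f from any vertex. The path never returns to a hanging piece that it has left, since the root of that piece would then lie on a cycle. So the path reaches a non-hanging piece, and after that it meets no hanging piece. Hence the hanging pieces form trees below the non-hanging ones, each joined to the piece above it by the edge from its root to its anchor. The hull of P consists of P and all pieces below it. This gives (2) and (3). □

Let T be the set of types of forests with labelled roots. By (F1) and (F3) we can compute T, and then find a representative forest for each member by enumeration.

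**Definition 3.** Let H be a graph whose function is undefined on D. An *annotation* of H is a map t from its vertices to T, together with a set of vertices called entries, at most one in each component.

The *summary* of a component P is the pair consisting of

- the set t(P) ⊆ T;
- the type of the graph obtained by attaching the representative of t(v) at every v ∈ P, with the D-vertex of P and the entry of P named when they exist.

The *census* of the annotation lists the number of components with each summary, and the number of vertices with each value of t.

There are finitely many summaries, and a summary shows whether the component has a D-vertex and whether it has an entry. Replacing the attached forests one at a time and using (F2), we obtain:

> (†) Attaching *any* forest of type t(v) at each v ∈ P produces the type recorded in the summary of P.

The *canonical annotation* of G⁻ takes t(v) to be the type of B_v, and uses the entries of G. By (†), its summaries record the types of the hulls.

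The census does not say how many vertices with a given value of t lie in an individual piece. The next lemma shows that this information is not needed.

**Lemma 3.** *If an annotation of H has the same census as the canonical annotation of G⁻, then H = (G′)⁻ for some graph G′ of the same type as G.*

*Proof.* Write t and t′ for the maps on G⁻ and H. Choose a bijection P ↦ P′ from the pieces of G to the components of H that preserves summaries.

*Step 1: redistributing the bundles.* A *placement* is a map a from the vertices of G to the pieces of G. It indicates which piece is to receive the bundle of each vertex. The *parent* of a hanging piece with anchor v is a(v), and other pieces have no parent. The placement is *acyclic* if the chain of parents from every piece ends. For τ ∈ T put

> n_a(P,τ) = |{v | a(v) = P, t(v) = τ}|,  n′(P,τ) = |{w ∈ P′ | t′(w) = τ}|.

We construct an acyclic placement with n_a = n′.

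Start by placing each vertex in its own piece. This placement is acyclic, by the proof of Proposition 2. Since P and P′ have the same summary,

> n_a(P,τ) > 0 if and only if n′(P,τ) > 0.  (2)

Since the censuses agree, every placement satisfies ∑_P n_a(P,τ) = ∑_P n′(P,τ) for each τ.

Suppose that a is acyclic and satisfies (2), but n_a ≠ n′. Then there are τ, P and Q with n_a(P,τ) > n′(P,τ) and n_a(Q,τ) < n′(Q,τ). By (2) we have n′(P,τ) ≥ 1, so at least two vertices with value τ are placed in P.

Let Q = Q₀, Q₁, …, Q_m be the chain of parents from Q. The anchors of Q₀,…,Q_{m−1} are placed in the distinct pieces Q₁,…,Q_m, so at most one of these anchors is placed in P. Choose a vertex v with a(v) = P and t(v) = τ that is none of them, and redefine a(v) = Q.

The chain from Q is unchanged. Any other chain is either unchanged or now leads to Q. So the placement is still acyclic. It still satisfies (2), and ∑|n_a − n′| has decreased by 2. Repeating this operation gives n_a = n′.

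From now on, parents refer to this final placement. Since n_a = n′, there is a bijection β from the vertices of G to those of H such that

> β(v) ∈ a(v)′  and  t′(β(v)) = t(v).

*Step 2: defining G′.* Add the following edges to H.

- For each hanging Q with anchor v, add an edge from the root of Q′ to β(v).
- For each cyclic P, add an edge from the root of P′ to the entry of (P⁺)′.

Exactly the D-vertices of H receive an outgoing edge, so (G′)⁻ = H.

If P is cyclic, the root of P′ lies on a cycle of G′, because P ↦ P⁺ is a permutation. If Q is hanging, the path from the root of Q′ follows the images of the chain of parents of Q, and then stays in images of non-hanging pieces. It never returns to Q′. Thus P and P′ are always pieces of the same kind, and the entries of G′ are those of the annotation.

*Step 3: comparing types.* We show that the hull of P′ in G′ has the same type as the hull of P in G. Since the placement is acyclic, we may assume this for all pieces whose parent is P.

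Let w ∈ P′ and write w = β(v), so that a(v) = P. The hanging pieces of G′ anchored at w are exactly the Q′ such that Q is anchored at v. Every such Q has parent P. By the induction hypothesis, Proposition 2(2) and (F2), the bundle of w in G′ has the same type as B_v, namely t(v) = t′(w).

By (†), the hull of P′ therefore has the type recorded in its summary. This is also the summary of P, which records the type of the hull of P.

Finally, by Proposition 2(3), G and G′ are built by the same operations from hulls of the same types. By (F2) they have the same type. □

*Proof of Lemma 2.* An annotation is a tuple of sets. The statement that the component of x has summary σ is expressible in MSO over annotated graphs. Indeed, let c bound the sizes of the representative forests. A vertex of the graph used in Definition 3 is then a pair (v,i) with v ∈ P and 0 ≤ i ≤ c. A set of such vertices is a tuple of c + 1 subsets of P, and the edges and labels are definable from those of P and from t. So the sentence defining the required type translates into a sentence about the annotated component.

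The census is thus the tuple of cardinalities of sets X_τ and Y_σ subject to an MSO condition. The set X_τ is t⁻¹(τ). The set Y_σ contains one vertex from each component with summary σ, and nothing else.

The canonical annotation is MSO-definable in G, using reachability and relativising the sentences of (F1) to B_v. By (F3), the set S of canonical censuses of members of 𝒦 is effectively Presburger-definable.

A graph H belongs to 𝒦⁻ if and only if its function is undefined on D and it has an annotation with census in S. The forward direction uses the canonical annotation, and the converse is Lemma 3. This condition is a counting formula. □

### 4.2 Translating Existential Combinations

**Definition 4.** The *existential combinations* are generated by

> φ ::= μ | φ ∧ φ | φ ∨ φ | ∃x. φ | φ ∗ φ | φ ⊸ (φ ∧ sparse(z̄)),

where μ is any MSO formula without free set variables. For k = 1 the conjunct sparse(z̄) is valid, so septraction is unrestricted.

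**Theorem 2.** *For every k ≥ 1, each existential combination is effectively equivalent, on finite structures, to a counting formula.*

*Proof.* By induction and Proposition 1, it suffices to treat φ ⊸ (ψ ∧ sparse(z̄)), where φ is ∃X̄. μ ∧ π and ψ is ∃Ȳ. ν ∧ ρ.

Let 𝒦 consist of the codes (U,f) of structures (U,s,g), expanded by labels A, D, X̄ and Ȳ such that:

- A ⊆ dom g, and the restriction of g to A satisfies μ(X̄);
- g satisfies ν(Ȳ);
- D is the set of v ∈ dom f such that {v, f(v)} is not an edge of the shape of g₀, where g₀ is the restriction of g to U∖A.

This class is MSO-definable. For G ∈ 𝒦, the function of G⁻ is an orientation of g₀. Moreover, the formulae u ∉ A ∧ δᵢ(u,v) define g₀ in G⁻. Indeed, every edge needed to decode a cell of g₀ survives, and deleting edges makes no new instance of δᵢ true.

Consequently, (U,s,h) satisfies the septraction if and only if there are an orientation f₀ of h and labels on U such that:

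1. the labelled graph (U,f₀) belongs to 𝒦⁻;
2. its variable labels agree with s, and the formulae u ∉ A ∧ δᵢ(u,v) define h in it;
3. the cardinalities of X̄ and Ȳ satisfy π ∧ ρ.

For the forward direction, take a witness h′, put g = h ⊎ h′ and A = dom h′, and cut the resulting member of 𝒦. For the converse, take G ∈ 𝒦 with G⁻ = (U,f₀). The heap g coded by G has g₀ = h, and its restriction to A is a witness.

By Lemma 2, condition 1 is a counting formula over (U,f₀). Replace its edge relation by the definition of f₀ from 2k sets, and quantify these sets and the labels existentially. The whole condition becomes a counting formula over (U,s,h). □

**Theorem 3.** *For existential combinations φ, the finite and infinite satisfiability of φ ∧ sparse(z̄) are decidable. The set of pairs (|h|, |U|) of its finite models is effectively Presburger-definable. For k = 1 both statements hold for φ itself.*

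*Proof.* Theorem 2 and Lemma 1 give the statements about finite models.

For an MSO formula μ, one can compute an MSO formula μ° that holds in a finite structure (U₀,s,h) exactly when μ holds in (U₀ ⊎ ℕ, s, h). To do so, decompose μ by (F2) and evaluate the sentences about the pure set ℕ, whose MSO theory is decidable [2]. Isolated locations do not affect sparseness, so we take sparse° = sparse. Let φ° be φ with each basic formula μ replaced by μ°.

Consider an infinite structure (U,s,h). Let U₀ range over the nonempty finite subsets of U that contain the values of the free variables and all locations occurring in h. Then:

1. if (U₀,s,h) ⊨ φ° for some U₀, then (U,s,h) ⊨ φ;
2. if (U,s,h) ⊨ φ, then (U₀,s,h) ⊨ φ° for every U₀ that contains a certain finite set.

Both claims follow by induction on φ. The base case holds because U∖U₀ is countably infinite. For (1), a location, splitting or extension that is a witness over U₀ is also a witness over U. For (2), take the finitely many locations of the witness, together with the finite sets obtained for the subformulae.

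Apply this to the existential combination φ ∧ sparse(z̄). It has an infinite model if and only if φ° ∧ sparse(z̄) has a finite model. □

An assertion is *precise* if, in every structure, at most one subheap satisfies it.

**Corollary 1.** *For k = 1, the following are decidable, over finite and over infinite universes.*

1. *Satisfiability of formulae built from possibly negated atoms, including list segments, by ∧, ∨, ∗ and ⊸. This is the logic of [22].*
2. *Stability (P ⊸ S) ∗ Q ⊨ S, for MSO assertions.*
3. *Nested ramifications R ⊨ P₁ ∗ (Q₁ −∗ (⋯ Pₙ ∗ (Qₙ −∗ R′) ⋯)), for MSO assertions with every Pᵢ precise.*

*Proof.* List segments are MSO-definable, which gives (1). A constant nil is handled by conjoining ¬alloc(nil) to the formula and to the right argument of each septraction. For (2), test ((P ⊸ S) ∗ Q) ∧ ¬S. For (3), precision gives

> ¬(P ∗ (Q −∗ χ)) ≡ ¬(P ∗ ⊤) ∨ (P ∗ (Q ⊸ ¬χ)).

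The first disjunct is expressible in MSO. By induction on n, the negation of the right side of the entailment is an existential combination. □

*Remark 1.* For k ≥ 2, sparseness cannot be relaxed to tree-width 2. Store two nonempty words u and v in disjoint lists, using the second field for letters, which are named by variables of z̄. Let g be a non-erasing morphism. Then v = g(u) exactly when one can add, for each position of u, a fresh cell pointing to that position and to the start of its image in v. MSO can check such an extension, and its shape is a subdivided ladder, of tree-width at most 2. A conjunction of two septractions therefore expresses g(u) = v = g′(u), which is Post's correspondence problem. ■

## 5 Nesting Classes of SLᵏ

Expand all abbreviations. An occurrence of a subformula is *negative* if the number of negations above it, plus the number of wands in whose left argument it lies, is odd. Otherwise it is *positive*. This differs from [10], where left arguments of wands are neutral. We assign letters to occurrences as follows.

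| Operator | Positive | Negative |
|---|---|---|
| ∃x | ∃ | ∀ |
| ∗ | S⁺ | S⁻ |
| −∗ | W⁺ | W⁻ |

**Definition 5.** The *address* of an occurrence of ∗ or −∗ is the word of letters on the branch from the root down to and including that occurrence. For a set L of words, the *nesting class* SLᵏ[L] consists of the formulae in which the address of every quantified occurrence is a subword of a word in L. Subwords need not be contiguous.

For example, SLᵏ[∅] contains all prenex formulae. Taking all words over {∃, ∀, S⁺, S⁻} also admits every wand-free formula. Taking all words over the six letters gives the full logic.

**Theorem 4.** *For every k ≥ 1 and every L, the following are equivalent:*

1. *finite satisfiability is decidable for SLᵏ[L];*
2. *infinite satisfiability is decidable for SLᵏ[L];*
3. *k = 1, and no word of L has W⁺, ∀W⁻ or S⁻W⁻ as a subword.*

### 5.1 Three Undecidable Classes of SL¹

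A *two-counter machine* is a finite set Δ of transitions (p, Z, δ, p′), where p ≠ p′ are states, Z ⊆ {1,2} and δ ∈ {−1,0,1}². The transition leads from (p,c) to (p′, c + δ), provided that cⱼ = 0 for j ∈ Z and c + δ ∈ ℕ². A *returning run* is a nonempty run from (p₀,0,0) to itself.

The existence of a returning run is undecidable. Indeed, take a Minsky machine [19] whose initial state p₀ is never re-entered, and make it empty its counters and go to p₀ when it halts. Intermediate states ensure that p ≠ p′.

We first represent coloured graphs by heaps with one field. A *node* is a location that has a predecessor. A *leaf* is an allocated location that has none. Fix a number m of colours. A heap is *regular* if every node has exactly 2c leaves among its predecessors, for some c ∈ [1,m], called its *colour*.

Regularity is a first-order assertion Reg, and colours are first-order definable. Every finite coloured graph is represented by a regular heap in any sufficiently large universe. Let

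> Inj = ∀x∀x′∀y. (x ↪ y ∧ x′ ↪ y) → x ≈ x′.

**Lemma 4.** *Let h be regular, and let h′ be injective and disjoint from h. Then h ⊎ h′ is regular if and only if every cell of h′ leads from a node of h to a node of h. In that case nodes and colours are unchanged.*

*Proof.* Suppose that h ⊎ h′ is regular. A location that is not a node of h has at most one predecessor in h ⊎ h′, so it is not a node there either. Hence the nodes are unchanged, and the leaves of h remain leaves. Each node gains at most one predecessor, so by parity it gains no leaf. Thus every cell of h′ joins two nodes. Conversely, adding cells between nodes changes neither the nodes nor the leaves. □

We use the colours Δ ∪ {a₁, a₂, b₁, b₂, token}. Nodes coloured by transitions are *steps*, and nodes coloured aⱼ or bⱼ are *ports*. Let Run be the first-order assertion saying that the heap is regular and that:

- tokens are unallocated, and every port points to a step;
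- every step points to a step whose transition starts in the state where its own ends;
- for every step y, exactly one step y⁻ points to y;
- if the transition of y tests counter j for zero, then no aⱼ-port points to y;
- some step starts in p₀ and has no a₁-port or a₂-port pointing to it.

Note that y⁻ ≠ y, because transitions change the state. Write aⱼ(y) and bⱼ(y) for the numbers of ports of these colours that point to y, and n for the number of tokens. For each step y, consider the four equations

> aⱼ(y) + bⱼ(y) = n,  aⱼ(y) + bⱼ(y⁻) = n + δⱼ(y⁻)  (j = 1, 2),  (3)

where δ(y⁻) is the update made by the transition of y⁻.

**Proposition 3.** *The machine has a returning run if and only if some finite model of Run satisfies (3) at every step. The same holds for infinite models.*

*Proof.* Given a returning run, arrange its steps in a cycle. Let aⱼ(y) be the value of counter j before step y, let n bound all counter values, and put bⱼ(y) = n − aⱼ(y).

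Conversely, subtract the first equation at y⁻ from the second at y. This gives aⱼ(y) = aⱼ(y⁻) + δⱼ(y⁻). The steps form disjoint cycles, and the cycle through the step in the last clause of Run describes a returning run. □

Number the equations by e ∈ [1,4], and write the e-th as |P_e(y)| − n = d_e(y). Here P_e(y) is a set of ports and d_e(y) ∈ {−1,0,1}. Both are first-order definable from y without using the cell at y. Define two first-order assertions.

- Match_e(y) says that the heap is regular, that y is a step, and that every allocated token points into P_e(y). It also says that all tokens are allocated or that every port of P_e(y) is pointed to by a token.
- Bal_e(y) says that exactly max(d_e(y), 0) ports of P_e(y) are pointed to by no token, and that exactly max(−d_e(y), 0) tokens are unallocated.

**Lemma 5.** *Let h satisfy Run, let y be a step, and let h₀ be either h or h without the cell at y. There is an injective h′, disjoint from h₀ and undefined at y, such that h₀ ⊎ h′ satisfies Match_e(y). For every such h′, the heap h₀ ⊎ h′ satisfies Bal_e(y) if and only if equation e holds at y in h.*

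*Proof.* The heap h₀ is regular, with the same nodes and colours as h. Its unallocated nodes other than y are the tokens. By Lemma 4, the heaps h′ in question are exactly the injective partial maps from tokens to P_e(y) of size min(n, |P_e(y)|). Such maps exist. Each leaves max(|P_e(y)| − n, 0) ports and max(n − |P_e(y)|, 0) tokens unmatched. □

**Lemma 6.** *Finite and infinite satisfiability are undecidable for SL¹[{W⁺}], SL¹[{∀W⁻}] and SL¹[{S⁻W⁻}].*

*Proof.* Let Step(y) say that y is a step. Put Open(y) = Step(y) ∧ ¬alloc(y) and Good_e(y) = Match_e(y) ∧ Bal_e(y). Let One be the quantifier-free formula |h| ≥ 1 ∧ ¬(|h| ≥ 2). Define

> Φ₁ = Run ∧ (Inj −∗ ∀y. ⋀_e (Match_e(y) → Bal_e(y))),
>
> Φ₂ = Run ∧ ⋀_e ∀y. (Step(y) → (Inj ⊸ Good_e(y))),
>
> Φ₃ = Run ∧ ⋀_e ¬(One ∗ (Reg ∧ (∃y. Open(y)) ∧ ¬(Inj ⊸ ∃y. (Open(y) ∧ Good_e(y))))).

The addresses of the quantified occurrences are W⁺ in Φ₁, ∀W⁻ in Φ₂, and S⁻ and S⁻W⁻ in Φ₃. By Proposition 3, it suffices to show that each Φᵢ holds in a model of Run exactly when (3) holds at every step.

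For Φ₁ and Φ₂ this is Lemma 5 with h₀ = h.

For Φ₃, remove one cell from a model of Run. If it is the cell of a leaf, its target is left with an odd number of leaves, so Reg fails. If it is the cell of a port, no step is open. If it is the cell of a step y, the remainder is regular and y is its only open step. By Lemma 4, a regular injective extension has an open step only if it leaves y unallocated, and that step is then y. By Lemma 5, the septraction holds in the remainder exactly when equation e holds at y. □

If alloc(x) is written as ∃z. x ↪ z, then Φ₁ contains exactly one wand.

### 5.2 The Largest Decidable Class of SL¹

*Proof of Theorem 4.* Suppose that condition 3 fails. If k ≥ 2, the class contains all prenex formulae, and Theorem 1(b) applies. If k = 1, it contains one of the classes of Lemma 6. In either case both problems are undecidable.

Suppose that condition 3 holds, let φ ∈ SL¹[L], and fix the kind of universe. The address of a quantified wand in φ contains no W⁺, so it ends in W⁻. It therefore contains neither ∀ nor S⁻, and is a word over {∃, S⁺, W⁻}.

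Working down from the root, we translate an occurrence ψ into an existential combination. The translation is equivalent to ψ if the occurrence is positive, and to ¬ψ if it is negative.

If ψ contains no quantified wand, it is built from quantifier-free formulae by ∧, ¬, ∃ and ∗. By Theorem 1(a) and (1), both ψ and ¬ψ translate effectively into MSO.

Otherwise the main operator of ψ is Boolean, or it contributes a letter to the address of a quantified wand. We recurse according to the following cases.

- For a negation, use the translation of its argument.
- A positive conjunction becomes ∧, and a negative one becomes ∨.
- An operator with letter ∃ or S⁺ is kept.
- For the letter W⁻, use ¬(ψ₁ −∗ ψ₂) ≡ ψ₁ ⊸ ¬ψ₂. Here ψ₁ is positive and ψ₂ is negative, as required.

Thus φ is effectively equivalent to an existential combination on structures of the chosen kind, and Theorem 3 decides its satisfiability. □

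## 6 Conclusions and Future Work

For one record field, three patterns account for all undecidable nesting classes. When they are absent, quantified wands can be eliminated in favour of cardinality constraints, however deeply they are nested and however large the extensions they describe. The same elimination applies to several fields when heaps are sparse.

Addresses do not distinguish the two arguments of a connective, and they do not record the quantifiers below the last separating connective. Finer restrictions, such as a bound on the size of extensions or on the number of variables, give decidable fragments that are not nesting classes [1, 8]. A classification at that level remains open.

Every decidable nesting class is non-elementary, since it contains prenex SL¹ [11]. We have not tried to optimise the upper bound. For the practical cases of Corollary 1, it would be useful to replace MSO types by small abstractions designed for list and tree predicates.
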